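# The Cost of Sample-and-Forward: A Tight One-Round Lower Bound for FDR Control in Networks under Positive Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many bits the nodes of a network must send to control the false discovery rate (FDR) with nearly the power of the Benjamini–Hochberg (BH) procedure. With $m$ p-values and $M$ samples per node, the sample-and-forward method of Pournaderi and Xiang sends $O(M\log m)$ bits per node and has asymptotic power loss $O(1/M)$ in a smooth mixture model. We show that this trade-off is optimal among one-round protocols when power is required in the worst case and null p-values are only assumed superuniform. Suppose a protocol controls the FDR at a fixed level $\alpha$ under positive regression dependence, and that on independent p-values its power is at most $\epsilon$ below that of BH at level $(1-\epsilon)\alpha$. For small $\epsilon\ge m^{-1/3}$, any node whose share of the p-values is bounded away from $0$ and $1$ must then send $\Omega(\epsilon^{-1}\log m)$ bits. The bound allows shared randomness and arbitrary rejection rules. For a fixed number of nodes, it is attained by sample-and-forward on a geometric grid. It fails if FDR control is required only under independence.

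## I. Introduction

When hypotheses are spread over a network, a global error guarantee has to be paid for in communication. The usual benchmark is the BH procedure [1] applied to the pooled p-values. It controls the FDR under independence and, with no modification, under positive regression dependence on a subset (PRDS) [2]. We study the cost of keeping this guarantee, and nearly this power, when each node summarizes its p-values only once.

The QuTE algorithm [3] controls the FDR for superuniform PRDS p-values on any graph by exchanging the p-values or quantized versions of them. Pournaderi and Xiang [4] retain FDR control while each node sends only $M$ samples of its empirical CDF, or $O(M\log m)$ bits. Under a fixed smooth mixture model, their limiting power loss is $O(1/M)$. Other constructions give asymptotic FDR control [5], or finite-sample control for interval rules with independent uniform nulls [6]. All of these are achievability results.

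Two converse results are close to our question. Dubey and Huo [7] find the optimal order of the power loss when each p-value is quantized separately, under family-wise error control with known alternatives. Their model excludes joint summaries such as a sampled CDF. In data summarization, approximating all ranks among $n$ items to relative error $\epsilon$ takes space $\Omega(\epsilon^{-1}\log(\epsilon n))$ [8], [9]. That bound does not apply directly, because a testing protocol need not approximate ranks or compute the BH threshold. It need not even stay within the BH rejection set, since BH can be uniformly improved under PRDS [10].

In this work, we prove that $\Theta(\epsilon^{-1}\log m)$ bits per node are necessary and sufficient for one-round protocols on a fixed number of nodes of comparable size. Here $\epsilon\ge m^{-1/3}$ is a small worst-case tolerance in level and power, and FDR control is required for all superuniform PRDS p-values. The lower bound places no restriction on how rejections are chosen. Its main ingredient is a family of distributions on which FDR control and power together force *any* procedure to nearly reproduce the BH rejections. We borrow the stacking of geometric scales from [8], [9], and we finish with a counting argument of the kind used for the index problem [11]. We also show that dependence is responsible for the bound, by giving a shorter protocol that is valid under independence.

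## II. Multiple Testing and One-Round Protocols

A *model* consists of a law for $\mathbf P=(P_1,\dots,P_m)\in[0,1]^m$ and a set $\mathcal H_0$ of true nulls. As in [3], every model satisfies the following.

**Assumption 1.** The null p-values are superuniform: $\mathbb P(P_l\le t)\le t$ for all $l\in\mathcal H_0$ and $t\in[0,1]$.

A model is *independent* if all $m$ p-values are independent. It is *PRDS* if $\mathbb P(\mathbf P\in\mathcal D\mid P_l\le t)$ is non-decreasing in $t$, wherever defined, for every $l\in\mathcal H_0$ and every non-decreasing set $\mathcal D$. For a rejection set $\mathcal R$ and $m_1=m-|\mathcal H_0|$, let
$$
\mathrm{FDP}=\frac{|\mathcal R\cap\mathcal H_0|}{|\mathcal R|\vee1},\qquad \mathrm{FDR}=\mathbb E\,\mathrm{FDP},\qquad \text{power}=\mathbb E\,\frac{|\mathcal R\setminus\mathcal H_0|}{m_1\vee1}.
$$
We use one cited inequality [12], [13]. In a PRDS model, for $l\in\mathcal H_0$ and any coordinatewise non-increasing $f\ge0$,
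$$
\mathbb E\left[\frac{\mathbf 1\{P_l\le f(\mathbf P)\}}{f(\mathbf P)}\right]\le1,\qquad\text{with }0/0=0. \tag{1}
$$

Fix $\alpha,\epsilon\in(0,1)$ and write
$$
\beta=(1-\epsilon)\alpha,\qquad \tau(r)=\beta r/m,\qquad G(t)=|\{l:P_l\le t\}|.
$$
BH at level $\beta$ finds the largest integer $r\ge0$ with $G(\tau(r))\ge r$ and rejects the $r$ p-values that are at most $\tau(r)$.

The hypotheses are divided among $N$ nodes. Node $i$ holds $m^{(i)}$ of them, and $G_i$ denotes its counting function. The sizes $m^{(i)}$ are known to all nodes. In a *one-round protocol*, the nodes share a random seed $\omega$ independent of $\mathbf P$. Node $i$ sends a message of $b_i$ bits computed from its own p-values and $\omega$. It then rejects a subset of its hypotheses, chosen by any measurable function of its own p-values, all $N$ messages, and $\omega$. In a star network, this means that the reply of the center is free and unlimited.

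**Definition 1.** A protocol is *PRDS-valid* if $\mathrm{FDR}\le\alpha$ in every PRDS model. It is *$\epsilon$-accurate* if, in every independent model, its power is at least the power of BH at level $\beta$ minus $\epsilon$.

## III. Communication Limits for Star Networks

### A. Sample-and-Forward on a Geometric Grid

The equispaced grid of [4] is not $\epsilon$-accurate for any $M\le m$. If one non-null p-value equals $\beta/m$ and all other p-values are nulls equal to $1$, it rejects nothing, whereas BH has power one. However, [4] allows arbitrary sampling locations, and a routine change of grid repairs this. Let $M=\lceil2/\epsilon\rceil$.

1. **Sample.** For $-1\le d\le\lfloor\log_2m\rfloor$ and $0\le g<M$, put $x=2^d(1+g/M)$. For each such $x$, node $i$ reports $\min\{G_i(\alpha x/m),2^{d+1}\}$, rounded down to a multiple of $2^d/(MN)$.
2. **Pool.** The center finds the largest grid point $\hat x$ at which the reports sum to at least $\hat x$.
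3. **Reject.** The nodes reject the p-values that are at most $\alpha\hat x/m$. If no grid point qualifies, set $\hat x=0$ and reject nothing.

**Proposition 1.** This protocol is PRDS-valid. It rejects everything that BH rejects at level $\beta$, so it is $\epsilon$-accurate. Each node sends at most $M(\log_2m+2)\log_2(e(2N+1))+1$ bits.

*Proof.* Validity follows as in [4, Proposition 1]. There are at least $\hat x$ rejections, and $\hat x$ is non-increasing in $\mathbf P$. By (1), each null contributes at most $\alpha/m$ to the FDR.

Suppose BH makes $r\ge1$ rejections, and let $x$ be the largest grid point not exceeding $r/(1+1/M)$. Then $x\ge r/(1+1/M)^2\ge(1-\epsilon)r$, so $G(\alpha x/m)\ge r$. If some count at $x$ is clipped, that report alone exceeds $x$. Otherwise the reports sum to at least $r-x/M\ge x$. Hence $\hat x\ge(1-\epsilon)r$, which proves the containment.

For each $d$, a node sends a non-decreasing sequence of $M$ integers in $[0,2MN]$. There are $\binom{2MN+M}{M}\le(e(2N+1))^M$ such sequences. ∎

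### B. Lower Bound

The following theorem is our main result (see Appendices A–C for the proof).

**Theorem 1.** Let $\alpha\in(0,1)$ and $\gamma\in(0,1/2]$. There are $c_0,\epsilon_0>0$, depending only on $\alpha$ and $\gamma$, such that the following holds whenever $m^{-1/3}\le\epsilon\le\epsilon_0$. In any PRDS-valid and $\epsilon$-accurate one-round protocol, every set of nodes that holds between $\gamma m$ and $(1-\gamma)m$ p-values sends a total of at least
$$
c_0\,\epsilon^{-1}\log m\quad\text{bits}.
$$

**Corollary 1.** Fix $\alpha$, $N\ge2$ and $\gamma>0$, and suppose each node holds at least $\gamma m$ p-values. For $m^{-1/3}\le\epsilon\le\epsilon_0$, the smallest value of $\max_ib_i$ over PRDS-valid, $\epsilon$-accurate one-round protocols is $\Theta(\epsilon^{-1}\log m)$.

*Proof.* Apply Theorem 1 to a single node, and use Proposition 1. ∎

The proof of Theorem 1 uses data that can be read in two ways. In the first reading, the nulls are positively dependent through latent variables, and BH uses up almost the whole FDR budget. A valid protocol can therefore add few rejections. In the second reading, the latent variables are fixed, the p-values are independent, and the hypotheses rejected by BH are the non-nulls. An accurate protocol can therefore omit few of them. Its decisions thus reveal the BH threshold, and just above that threshold there is a gap in the data. By varying their own data, the other nodes can locate order $\epsilon^{-1}\log m$ gaps from a single message.

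**Remark 1.** The proof needs less than the theorem assumes. Accuracy is used only in independent models where BH has power exactly one. Validity is used only in models that satisfy the original, more restrictive PRDS condition of [2], which conditions on $P_l=t$.

**Remark 2.** The hard models contain discrete, conservative null p-values, as Assumption 1 permits. We do not claim the bound for protocols designed only for exactly uniform nulls, or for a single fixed mixture as $m\to\infty$. The constants have not been optimized.

### C. The Role of Dependence

Centralized BH pays nothing for moving from independence to PRDS. The next result (see Appendix D for the proof) shows that a one-round protocol does pay, so PRDS cannot be replaced by independence in Theorem 1.

**Proposition 2.** For fixed $\alpha$, $\epsilon$ and $N$, there is a deterministic, $\epsilon$-accurate one-round protocol that has $\mathrm{FDR}\le\alpha$ in every independent model and sends $\log_2\log_2m+O(1)$ bits per node.

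## IV. Multihop Networks

In the QuTE-based method of [4], a node's p-values enter the network only through its sampled CDF. The thresholds exchanged afterwards are functions of these samples. Theorem 1 covers every method with this structure.

**Corollary 2.** On an arbitrary graph, suppose node $i$ encodes its p-values into $b_i$ bits before receiving anything, and all later transmissions are functions of these encodings and $\omega$. Under the hypotheses of Theorem 1 on $\epsilon$, validity and accuracy, its conclusion holds for the lengths $b_i$, whatever the number of hops.

*Proof.* A node that is given all the encodings and $\omega$ can compute every later transmission. The method is therefore a one-round protocol. ∎

On a connected graph with fixed $N$, forwarding the messages of Proposition 1 to all nodes attains this order.

## V. Conclusion

Under worst-case accuracy and FDR control for superuniform PRDS p-values, sample-and-forward on a geometric grid is order-optimal among one-round protocols in the regime of Corollary 1. Shared randomness, other encodings and non-threshold decisions can improve only the constant. Our lower bound does not address protocols in which a node encodes its p-values again after hearing from the others. The optimal dependence on a growing number of nodes also remains open.

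## Appendix: Proofs

### A. The Hard Distribution

Let $A$ be the set of hypotheses held by the nodes in Theorem 1, let $n=|A|$, and let $B$ be its complement. Put
$$
D=\left\lceil\frac4{1-\alpha}\right\rceil,\qquad \delta=\frac1{8D},\qquad \kappa=\frac{\alpha\gamma}{128},\qquad L=\lfloor\eta/\epsilon\rfloor .
$$
The constant $\eta\in(0,1/4]$ is chosen in Appendix C and depends only on $\alpha$ and $\gamma$. Positive constants $c,C,C_1$ depend only on $\alpha$ and $\gamma$, and *not* on $\eta$. Once $\eta$ is chosen, we take $\epsilon_0$ sufficiently small. In particular, $\beta\ge\alpha/2$, and $L$ and $m\ge\epsilon^{-3}$ are as large as needed.

**Scales.** Let $s_j=\lceil m^{1/6}\rceil(16D^2)^{j-1}$, and let $J$ be the largest index with $s_J\le m^{1/3}$. Then $c\log m\le J\le\log m$. For $1\le j\le J$, define
$$
r_j=4Ls_j,\qquad a_j=\tau(r_j),\qquad \theta_j=Da_j,\qquad K_j=\lfloor n/(16s_j)\rfloor .
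$$
Scale $j$ occupies the interval $[a_j,\theta_j]$. From $m^{1/3}\le\epsilon^2m$ and $K_j\ge n/(32s_j)$, we get
$$
r_J\le\epsilon m,\qquad \theta_J\le D\epsilon,\qquad \sum_{i<j}\theta_i\le\delta a_j,\qquad K_j\tau(s_j)\ge2\kappa. \tag{2}
$$

**The p-values in $A$.** Independently for each scale, draw an intensity $\Lambda_j$. It equals $1/2$ with probability $2\delta/(1+2\delta)$ and $1+\delta$ otherwise, so $\mathbb E\Lambda_j=1$. Given $\Lambda_j$, draw i.i.d. *atoms* $U_{j,1},\dots,U_{j,K_j}$ in $[a_j,\theta_j]\cup\{1\}$ with
$$
\mathbb P(U_{j,v}\le t\mid\Lambda_j)=\Lambda_jt,\qquad a_j\le t\le\theta_j .
$$
For each $l\in A$ and each $j$, draw an independent *label* $\pi_j(l)$, uniform on $\{1,\dots,K_j\}$. Set
$$
P_l=\min_{1\le j\le J}U_{j,\pi_j(l)} .
$$
Given all the atoms, these p-values are i.i.d.

Let $F_j$ be the empirical CDF of the atoms of scale $j$. Call the scale *typical* if $|F_j(t)-\Lambda_jt|\le\delta a_j$ throughout $[a_j,\theta_j]$. By monotonicity, it suffices to have error at most $\delta a_j/2$ on a grid of spacing $\delta a_j/4$, which has at most $C$ points. Since $K_ja_j\ge8\kappa L$, Chernoff's bound gives
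$$
\mathbb P(\text{scale }j\text{ is not typical}\mid\Lambda_j)\le Ce^{-cL}. \tag{3}
$$
Call the scale *low* if it is typical and $\Lambda_j=1/2$. This has probability at least $\delta$. A low scale satisfies $F_j(t)\le t/2+\delta a_j$ for $a_j\le t<1$, and in particular $F_j(\theta_j)\le\theta_j$.

**The p-values in $B$.** These depend on a *query* $(j,k)$, where
$$
1\le j\le J,\qquad k\in\{r_j+4is_j:0\le i<L\}.
$$
Reserve $2r_J$ coordinates of $B$. Set the first $k$ of them to $0$ and the rest to $1$. The other $n'=m-n-2r_J\ge\gamma m/2$ coordinates form a vector $Z$ of independent uniforms, which is the same for all queries and independent of everything else.

Let $\mathbb Q$ be the joint law of these variables and $\omega$, conditioned on all scales being low. Let $\mathbb Q_j$ be the law conditioned on all scales *other than $j$* being low. Then $\mathbb Q\le\mathbb Q_j/\delta$.

For fixed $j$, write $W_l=\min_{i>j}U_{i,\pi_i(l)}$, with $W_l=1$ if $j=J$. Also write $S=\{l\in A:P_l<a_j\}$.

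**Lemma 1.** Fix the atoms of the scales above $j$, and suppose these scales are low. If $Y$ takes values in $[0,\theta_j]\cup\{1\}$ and $\mathbb P(Y\le t)\le t$ for $t\le\theta_j$, then $\min(Y,W_l)$ is superuniform.

*Proof.* Let $t<1$. If no $i>j$ has $a_i\le t$, then $W_l>t$ and the claim is immediate. Otherwise take the largest such $i$. By a union bound and (2),
$$
\mathbb P(\min(Y,W_l)\le t)\le\sum_{j\le i'<i}\theta_{i'}+F_i(t)\le2\delta a_i+t/2\le t. \qquad∎
$$

**Lemma 2.** Fix a query $(j,k)$. Under $\mathbb Q_j$, condition on the atoms of all scales other than $j$ and on the labels of all scales below $j$. Declare $S$ and the $k$ zeros to be the non-nulls. The result is a PRDS model.

*Proof.* The conditioning fixes $S$ and its p-values. The nulls in $B$ are superuniform and independent of all other coordinates. For $l\in A\setminus S$, we have $P_l=\min(U_{j,\pi_j(l)},W_l)$. This is superuniform by Lemma 1, because $\mathbb E\Lambda_j=1$.

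The label $\pi_j(l)$ is independent of $P_l$, so we may condition on $\pi_j(l)=v$. Now condition on $P_l=t$.

- If $t\le\theta_j$, then $U_{j,v}=t$, and the prior mass of $\Lambda_j=\lambda$ is reweighted in proportion to $\lambda$. This includes the point mass at $t=a_j$.
- If $t>\theta_j$, then $U_{j,v}=1$, and the prior mass is reweighted in proportion to $1-\lambda\theta_j$.

In both cases the other atoms of scale $j$ keep their conditional law given $\Lambda_j$. The remaining labels of the other hypotheses, and $Z$, are unaffected.

As $t$ increases, $U_{j,v}$ increases and $\Lambda_j$ decreases stochastically. A smaller intensity makes the other atoms stochastically larger, and every p-value is non-decreasing in the atoms. Hence the law of $\mathbf P$ given $P_l=t$ is stochastically non-decreasing in $t$. Averaging over $P_l\le t$ gives the PRDS condition. ∎

### B. Valid and Accurate Procedures Must Follow BH

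We first record the standard leave-one-out identity for BH (cf. [2], [13]), in a form that allows tied groups.

**Lemma 3.** Let $0\le r_-\le r_+$ be integers with $r_+\ge1$, and let $k_0\ge r_-$. Let $Y_v\ge0$ be finitely many independent variables with positive integer weights $w_v$. Suppose $\mathbb P(Y_v\le\tau(r))=\lambda_v\tau(r)$ for all integers $r\in[r_-,r_+]$. Put $V(r)=\sum_vw_v\mathbf 1\{Y_v\le\tau(r)\}$, and let $R$ be the largest integer in $[r_-,r_+]$ with $k_0+V(R)\ge R$. Then
$$
\mathbb E\,\frac{V(R)}{R\vee1}=\frac\beta m\sum_vw_v\lambda_v .
$$

*Proof.* Let $R_v\ge R\vee1$ be the value of $R$ after replacing $Y_v$ by $0$. If $Y_v\le\tau(R_v)$, then $R=R_v$. Otherwise $Y_v>\tau(R)$. Thus
$$
\frac{\mathbf 1\{Y_v\le\tau(R)\}}{R\vee1}=\frac{\mathbf 1\{Y_v\le\tau(R_v)\}}{R_v}.
$$
Since $R_v$ is independent of $Y_v$, the right side has mean $\lambda_v\beta/m$. ∎

Let $\tilde G(t)$ count the non-reserved p-values that are at most $t$, so that $G(t)=k+\tilde G(t)$ for $t<1$. Define BH restricted to scale $j$ by
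$$
R_{j,k}=\max\{r\in\{r_j,\dots,Dr_j\}:G(\tau(r))\ge r\},\qquad \mathcal B_{j,k}=\{l:P_l\le\tau(R_{j,k})\}.
$$
The maximum exists because $k\ge r_j$.

Let $\mathcal E_j$ be the event that scale $j$ is typical and $\tilde G(\theta_j)<(D-2)r_j$. Since $k\le2r_j-4s_j$, on $\mathcal E_j$ we have
$$
R_{j,k}+4s_j<Dr_j\qquad\text{and}\qquad|\mathcal B_{j,k}|=R_{j,k}, \tag{4}
$$
where the equality follows from the maximality of $R_{j,k}$.

Suppose the atoms are given, with scale $j$ typical and the lower scales low. Then $\tilde G(\theta_j)$ is a sum of independent indicators with mean at most
$$
n\big((1+\delta)\theta_j+2\delta a_j\big)+n'\theta_j\le(\alpha D+1)r_j\le(D-3)r_j .
$$
For such atoms, Chernoff's bound gives
$$
\mathbb P\big(\tilde G(\theta_j)\ge(D-2)r_j\mid\text{atoms}\big)\le e^{-cr_j}. \tag{5}
$$
Together with (3), this yields $\mathbb Q_j(\mathcal E_j^c)\le Ce^{-cL}$.

The next lemma makes no use of the communication constraint.

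**Lemma 4.** Let $\mathcal R_{j,k}$ be the rejection set of a PRDS-valid, $\epsilon$-accurate procedure on query $(j,k)$. Then
$$
\mathbb E_{\mathbb Q}\min\left\{1,\frac{|\mathcal R_{j,k}\,\triangle\,\mathcal B_{j,k}|}{r_j}\right\}\le C_1\epsilon .
$$

*Proof.* Since $\mathbb Q\le\mathbb Q_j/\delta$, it suffices to work under $\mathbb Q_j$. We drop the subscripts $j,k$ from $\mathcal R$, $\mathcal B$ and $R$. Let $\mathcal H_0$ be the null set of Lemma 2, and put
$$
f=\frac{|\mathcal B\cap\mathcal H_0|}R,\qquad x=\frac{|\mathcal R\setminus\mathcal B|}R,\qquad y=\frac{|\mathcal B\setminus\mathcal R|}R .
$$

*Step 1: BH uses almost the whole FDR budget.* Condition as in Lemma 2, and also on $\Lambda_j$ and the labels of scale $j$. Apply Lemma 3 on $[r_j,Dr_j]$ with $k_0=k+|S|$. The variables $Y_v$ are the coordinates of $Z$, each with weight one, and the atoms of scale $j$. An atom's weight is the number of $l\in A\setminus S$ that carry its label, and atoms of weight zero are discarded.

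The conditional mean of $f$ is then $(\beta/m)(\Lambda_j(n-|S|)+n')$. The intensity $\Lambda_j$ is independent of $S$, and $\mathbb E|S|\le n\delta a_j\le\epsilon m$. Hence
$$
\mathbb Ef\ge\beta(1-3\epsilon)\ge\alpha-4\epsilon .
$$

We next discard $\mathcal E_j^c$. We have $f\le\tilde G(\theta_j)/r_j$. Given the atoms, $\tilde G(\theta_j)$ is a sum of independent indicators with mean at most $Cr_j+mF_j(\theta_j)$. Moreover,
$$
\mathbb EF_j(\theta_j)^2\le4\theta_j^2+2\theta_j/K_j\le C\theta_j^2 .
$$
Therefore $\mathbb Ef^2\le C$. By Cauchy–Schwarz, $\mathbb E[f\mathbf 1_{\mathcal E_j^c}]\le Ce^{-cL}\le\epsilon$, so
$$
\mathbb E[f\mathbf 1_{\mathcal E_j}]\ge\alpha-5\epsilon. \tag{6}
$$

*Step 2: the equation $G(\tau(r))=r$ has few solutions.* Fix an integer $r$ with $r_j\le r<Dr_j$. Condition as in Step 1, and also on which of the $Y_v$ are at most $\tau(r)$. This determines whether $G(\tau(r))=r$. Suppose that equality holds, so that $R\ge r$.

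The variables $Y_v-\tau(r)$ with $Y_v>\tau(r)$ satisfy the hypotheses of Lemma 3 on $[0,Dr_j-r]$, with $k_0=0$ and
$$
\lambda_v\le\frac{1+\delta}{1-2\theta_j}\le1+2\delta .
$$
If $R>r$, the ratio in that lemma is at least one. Hence $R>r$ has conditional probability at most $\alpha(1+2\delta)\le(1+\alpha)/2$. It follows that $\mathbb Q_j(G(\tau(r))=r)\le\frac2{1-\alpha}\mathbb Q_j(R=r)$, and so
$$
\sum_{r_j\le r<Dr_j}\mathbb Q_j\big(G(\tau(r))=r\big)\le D. \tag{7}
$$

*Step 3: few BH rejections are omitted.* Now condition only on all the intensities and atoms, with scale $j$ typical. The p-values are then independent. Take a set $T$ of size $r\in[r_j,Dr_j)$, and put $u=\tau(r)$. Let $E_T$ be the event $\{l:P_l\le u\}=T$, and suppose it has positive probability. It is a product event, so the p-values remain independent given $E_T$.

We check that the p-values outside $T$ are conditionally superuniform. Those in $B$ equal $1$ or are uniform on $(u,1]$. For $l\in A\setminus T$, we have $P_l=\min(Y,W_l)$, where $W_l$ is unaffected by the conditioning, $Y>u$, and
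$$
\mathbb P(Y\le t)=\frac{F_j(t)-F_j(u)}{1-F_j(u)},\qquad u\le t\le\theta_j .
$$
By typicality, the numerator is at most $(1+\delta)(t-a_j)+2\delta a_j\le t-a_j/2$. Also, $tF_j(u)\le2\theta_j^2\le a_j/2$ for small $\epsilon$. The ratio is thus at most $t$, and Lemma 1 applies.

Declaring $T$ to be the set of non-nulls therefore gives an independent model. BH at level $\beta$ rejects all of $T$, so it has power one. Accuracy now gives
$$
\mathbb E\big[\,|T\setminus\mathcal R|/r\ \big|\ \text{intensities, atoms},E_T\big]\le\epsilon .
$$
By (4), on $\mathcal E_j$ the event $E_T$ occurs with $T=\mathcal B$ and $r=R$. Summing over all $T$ and using (7),
$$
\mathbb E[y\mathbf 1_{\mathcal E_j}]\le\epsilon\sum_{r_j\le r<Dr_j}\mathbb Q_j\big(G(\tau(r))=r\big)\le D\epsilon. \tag{8}
$$

*Step 4: few rejections are added.* Return to the null set $\mathcal H_0$ of Lemma 2. There are at least $r_j$ non-nulls, and all of them belong to $\mathcal B$. On $\mathcal E_j$, it follows that $f\le1-1/D$ and
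$$
\mathrm{FDP}\ge\frac{f+x-y}{1+x}\ge f+\frac1D\cdot\frac x{1+x}-y .
$$
By Lemma 2 and validity, $\mathbb E\,\mathrm{FDP}\le\alpha$. Combining this with (6) and (8),
$$
\mathbb E\left[\frac x{1+x}\mathbf 1_{\mathcal E_j}\right]\le D(D+5)\epsilon .
$$
Finally,
$$
\min\{1,|\mathcal R\triangle\mathcal B|/r_j\}\le D\left(\frac{2x}{1+x}+y\right),
$$
and $\mathbb Q_j(\mathcal E_j^c)\le\epsilon$. This proves the lemma. ∎

### C. Proof of Theorem 1

We work under $\mathbb Q$. Let $\sigma\in\{0,1\}^b$ be the concatenated messages of the nodes that hold $A$. It is the same for all $JL$ queries. The *cells* of scale $j$ are the intervals
$$
\big(\tau(is_j),\tau((i+1)s_j)\big],\qquad 4L\le i<4DL,
$$
which partition $(a_j,\theta_j]$. A cell is *empty* if it contains no atom. We show that $\sigma$ can be used to find many empty cells, and that this requires $b$ to be large.

**BH thresholds mark gaps.** Let $\mathcal A$ be the event that the following hold for every $j$:

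1. The event $\mathcal E_j$ occurs.
2. Every atom in $[a_j,\theta_j]$ is the value of at least $4s_j$ p-values.
3. For every integer $r\in[r_j,Dr_j]$, the interval $(\tau(r),\tau(r+s_j)]$ contains at least $\kappa s_j$ coordinates of $Z$.

All scales are typical under $\mathbb Q$, so (5) controls item 1. For item 2, condition on the atoms. The number of hypotheses that select a given atom, and select the value $1$ at every lower scale, is binomial with mean at least $n(1-\delta a_j)/K_j\ge8s_j$. Each count in item 3 is binomial with mean at least $\alpha\gamma s_j/4$.

In total there are at most $Cm\log m$ conditions, each failing with probability at most $e^{-cm^{1/6}}$. Hence $\mathbb Q(\mathcal A)\ge3/4$.

On $\mathcal A$, consider the intervals
$$
I_{j,k}=\big(\tau(R_{j,k}),\ \tau(R_{j,k}+4s_j)\big].
$$
They lie in $(a_j,\theta_j]$ by (4). They contain no atom, since otherwise item 2 would make $R_{j,k}+4s_j$ feasible in the definition of $R_{j,k}$. They are also pairwise disjoint, because adding $4s_j$ zeros gives $R_{j,k+4s_j}\ge R_{j,k}+4s_j$.

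**Decoding.** From $(\sigma,\omega,Z)$, one can compute $\mathcal R_{j,k}\cap B$ for every query. Let $\hat R_{j,k}$ be the smallest integer $r\in[r_j,Dr_j]$ that minimizes
$$
\big|(\mathcal R_{j,k}\cap B)\ \triangle\ \{l\in B:P_l\le\tau(r)\}\big| .
$$
For each query, list the first cell of scale $j$ contained in $(\tau(\hat R_{j,k}+s_j),\tau(\hat R_{j,k}+3s_j)]$. If there is none, list a fixed default cell.

Call a query *good* if $|\mathcal R_{j,k}\triangle\mathcal B_{j,k}|<\kappa s_j/2$. For a good query, the triangle inequality shows that fewer than $\kappa s_j$ coordinates of $Z$ lie between $\tau(\hat R_{j,k})$ and $\tau(R_{j,k})$. On $\mathcal A$, item 3 then gives $|\hat R_{j,k}-R_{j,k}|<s_j$. The interval used by the decoder therefore lies inside $I_{j,k}$, and it contains a cell because it is two cells long. Thus, on $\mathcal A$, the good queries list distinct empty cells.

By Lemma 4 and Markov's inequality, a query fails to be good with probability at most $8C_1L\epsilon/\kappa\le8C_1\eta/\kappa$. Choose $\zeta\in(0,1/2]$ with binary entropy $h_2(\zeta)\le\kappa/4$, and set
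$$
\eta=\min\{1/4,\ \kappa\zeta/(32C_1)\}.
$$
The expected number of queries that are not good is then at most $\zeta JL/4$. By Markov's inequality and $\mathbb Q(\mathcal A)\ge3/4$, the following event has probability at least $1/2$:

$(\ast)$ After deleting at most $\zeta JL$ entries, the list consists of distinct empty cells.

**Counting.** Fix $(\omega,Z)$, which is independent of the atoms. There are at most $2^b$ possible lists, and at most $2^{h_2(\zeta)JL}$ choices of deleted entries.

Consider a fixed family of at least $JL/2$ distinct cells, with $d_j$ of them in scale $j$. Under $\mathbb Q$, the scales are independent and have intensity $1/2$. By (3), conditioning on typicality increases probabilities by a factor of at most $2$ per scale. By (2), the probability that the whole family is empty is therefore at most
$$
\prod_{j=1}^J2\left(1-\frac{d_j\tau(s_j)}2\right)^{K_j}\le2^Je^{-\kappa\sum_jd_j}\le2^{J-\kappa JL/2}.
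$$
A union bound for $(\ast)$ gives
$$
\frac12\le2^{\,b+\kappa JL/4+J-\kappa JL/2}.
$$
Hence $b\ge\kappa JL/4-J-1\ge\kappa JL/8$ once $L\ge16/\kappa$. Since $J\ge c\log m$ and $L\ge\eta/(2\epsilon)$, the theorem follows. ∎

### D. Proof of Proposition 2

Choose $\xi\in(0,\epsilon/2]$ so small that
$$
\psi:=\frac1{(1+\xi)\beta}-1-2N\xi>0,\qquad \beta':=\frac{1+N\xi}{1+N\xi+\psi}\le\alpha-\xi .
$$
This is possible because $\beta'\to\beta<\alpha$ as $\xi\to0$. Note also that $\beta'\ge\beta$.

Let $u_0=2/\xi^4$. Use the grid $u=u_0(1+\xi)^g$, $g\ge0$, up to its first point that is at least $m$. With $q_i=m^{(i)}/m$, let $e_i(u)$ be
$$
\min\big\{(G_i(u/m)/u-q_i-\xi)^+,\ 2/\beta\big\},
$$
rounded down to a multiple of $\xi$. Say that $u$ *passes* if $\sum_ie_i(u)\ge\psi$.

Let $R$ be the number of BH rejections at level $\beta$. If $\beta R\ge u_0$, the first grid point $u\ge\beta R$ passes. Indeed, $G(u/m)/u\ge1/((1+\xi)\beta)$ at that point. This suffices when no term is clipped, and a clipped term alone exceeds $\psi$.

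**An ideal rule.** If some point passes, reject all p-values at most $\hat u/m$, where $\hat u$ is the largest passing point. Otherwise use BH at level $\beta$, in which case $\beta R<u_0$. This rule always contains the BH rejections.

Let $\mathcal A'$ be the event that, for all $i$ and all grid points $u$, node $i$ has at most $(q_i+\xi)u$ null p-values in $[0,u/m]$. Each such count has mean and variance at most $q_iu$. Chebyshev's inequality shows that $\mathcal A'$ fails with probability at most $\sum_u1/(\xi^2u)\le\xi$. On $\mathcal A'$, node $i$ has at least $e_i(u)u$ non-null p-values in $[0,u/m]$. The FDP at any passing point is then at most $\beta'$.

Let $\Pi$ be the event that some point passes. Let $\Pi_l$ and $R_l$ denote $\Pi$ and $R$ after setting $P_l=0$, so that $\Pi\subseteq\Pi_l$. If $\Pi$ fails and BH rejects $l$, then $P_l<u_0/m$, and setting $P_l=0$ changes neither $R$ nor any $e_i(u)$. By independence, the contribution of a null $l$ to the FDR on $\Pi^c$ is at most
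$$
\mathbb E\left[\mathbf 1_{\Pi_l^c}\frac{\mathbf 1\{P_l\le\tau(R_l)\}}{R_l}\right]\le\frac\beta m\,\mathbb P(\Pi_l^c)\le\frac\beta m\,\mathbb P(\Pi^c).
$$
The ideal rule therefore has $\mathrm{FDR}\le\beta'\mathbb P(\Pi)+\xi+\beta\,\mathbb P(\Pi^c)\le\alpha$.

**The protocol.** Let $\rho_i$ be the largest grid point with $e_i(\rho_i)>0$, or $0$ if there is none. Put $\nu=\beta\xi\epsilon/2$. Node $i$ sends:

1. the index of $\rho_i$;
2. the values $e_i(u)$ for grid points $u\in[\nu\rho_i,\rho_i]$;
3. the values $\min\{G_i(\tau(r)),r\}$ for integers $1\le r<u_0/\beta$.

The first item takes $\log_2\log_2m+O(1)$ bits, and the others take $O(1)$ bits.

With $\rho=\max_i\rho_i$, the center knows every $e_i(u)$ for $u\ge\nu\rho$. If one of these points passes, or if $\nu\rho\le u_0$, it has enough information to carry out the ideal rule, and it does so. Otherwise it rejects nothing. The FDP never exceeds that of the ideal rule, so $\mathrm{FDR}\le\alpha$.

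Power is lost relative to BH only in the last case, and there $\beta R<\nu\rho$. On $\mathcal A'$, we also have $m_1\ge\xi\rho$. BH then discovers at most a fraction $R/m_1\le\nu/(\beta\xi)=\epsilon/2$ of the non-nulls. The total power loss is at most $\epsilon/2+\xi\le\epsilon$. ∎
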